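# Condition Numbers of Matrix Functions Have Tight Estimates Only for Rational Functions, Unless P = NP

Claude

*Autonomous unpublished manuscript*

**Abstract.** The spectral condition number of a least-squares solution can be estimated within a factor $\sqrt2$ because the transposed Jacobian produces matrices of rank 2. This paper determines when constant-factor estimates exist for functions of a matrix, within a class that contains the usual elementary functions. For rational functions, the condition numbers in the 1-, 2- and $\infty$-norms have such estimates, and the spectral one is computable to any accuracy in polynomial time. For every other function in the class, including the exponential, logarithm and square root, estimating any of the three within any constant factor is NP-hard. The same holds for the Sylvester equation. The reason is that the Jacobians of these problems can imitate every linear operator on matrices. For the vector $f(A)b$ with complex data, the threshold for efficient estimation is exactly $\sqrt2$.

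## 1. Introduction

### 1.1. Purpose

An error bound is informative only if its coefficient is close to the condition number. Grcar (2010a, sec. 2.1) proposed that a condition number too complicated for an explicit formula be replaced by a *tight estimate*, one that is correct within a factor independent of the data and the dimensions. He obtained such an estimate for least squares by transposing the Jacobian and evaluating nuclear norms of rank 2 matrices.

This paper asks how far that program can be carried. For matrix functions the answer is that it succeeds exactly when Grcar's reason for success applies, namely when the transposed Jacobian maps rank 1 matrices to matrices of bounded rank. Otherwise no formula or algorithm that runs in polynomial time is a tight estimate, unless P = NP.

Section 2 gives definitions. Section 3 describes the results and an example. Section 4 derives the main theorems, which are collected in section 4.8. Section 5 treats related problems and other norms. Section 6 proves the lemmas on operator norms and Hankel matrices that section 4 uses.

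### 1.2. Prior work

Rice (1966) identified condition numbers with norms of Jacobians. For least squares, the upper bound of Björck (1967) and the lower bound of Malyshev (2003) enclose the spectral condition number. Grcar (2010a, 2010b) gave them a common derivation and extended it to residuals.

Van Loan (1977) defined the spectral condition number of the matrix exponential and bounded it. Kenney and Laub (1989) developed estimators for general functions in the Frobenius norm, where the condition number is the largest singular value of an $n^2\times n^2$ matrix. That value is within $\sqrt n$ of the spectral condition number in either direction. The usual 1-norm estimators aim at a quantity within $n$ of the 1-norm condition number in either direction (Higham, 2008, chap. 3; Al-Mohy and Higham, 2009). Stewart (1973) based the perturbation theory of invariant subspaces on the separation of two matrices, for which the same dimensional factors arise.

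Less is known about lower bounds. Demmel, Diament and Malajovich (2001) showed that guaranteed condition estimation for linear systems is as hard as testing whether a matrix product vanishes. Matrix $p$-norms are NP-hard for $p\ne1,2,\infty$ (Hendrickx and Olshevsky, 2010), but the norms studied here are the three easy ones. For *arbitrary* linear operators on matrices with the spectral norm, NP-hardness below the factor $\sqrt2$ follows from Briët, Regev and Saket (2017). Hardness for all constant factors follows from Harrow and Montanaro (2013) under the stronger exponential time hypothesis. I know of no earlier NP-hardness result for the condition number of a matrix function, or for the separation, in these norms.

## 2. Condition numbers and their estimates

### 2.1. Definitions of condition numbers

Matrices are real unless stated otherwise, and $\|\cdot\|$ is one of the matrix 1-, 2- and $\infty$-norms. An *operator* is a linear map $\Phi$ from matrices to matrices. Its *coefficients* are the entries of the matrices $\Phi(e_ie_j^t)$, and its norm is

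$$\|\Phi\|=\max_{\|E\|\le1}\|\Phi(E)\|. \tag{2.1}$$

This norm lies between the largest magnitude of a coefficient and the sum of all the magnitudes.

The Jacobian, or Fréchet derivative, of $A\mapsto f(A)$ is an operator $J_f(A)$. The condition number is

$$\chi_f(A)=\|J_f(A)\|. \tag{2.2}$$

The condition number of the Sylvester equation $AX-XA'=E$ with respect to $E$ is the reciprocal of

$$\operatorname{sep}(A,A')=\min_{\|X\|=1}\|AX-XA'\|. \tag{2.3}$$

### 2.2. Tight estimates

An *estimate within a factor* $\gamma$ of $\chi$ is a number $\tilde\chi$ with $\chi\le\tilde\chi\le\gamma\chi$. A problem *has a tight estimate* if, for some constant $\gamma$, such a number can be computed from rational data in time polynomial in the length of the data.

The relative condition number is $\chi_f(A)\|A\|/\|f(A)\|$. The extra factor is computable in polynomial time for rational $f$, and also for all the matrices constructed below. The results therefore apply equally to relative condition numbers.

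## 3. Conditioning of matrix functions

### 3.1. Reason for considering admissible functions

A complexity statement about $f$ requires that $f$ be accessible to an algorithm. Its failure to be rational should also be visible in a moderate number of Taylor coefficients. Call $f(z)=\sum c_kz^k$, analytic at $0$, *admissible* if

1. the $c_k$ are rational and computable in time polynomial in $k$, and
2. $f$ satisfies an equation $\mathcal P(z,f,f',\dots,f^{(m)})=0$ for some nonzero polynomial $\mathcal P$.

Examples are $e^z$, $\log(1+z)$, $(1+z)^\alpha$ for rational $\alpha$, $\sin z$, $\cos z$, $\tan z$, $\arctan z$, the $\varphi$-functions of exponential integrators, and Lambert's function. Expanding about $0$ is only a normalization: $\log(1+z)$ at $A$ is the logarithm at $I+A$.

### 3.2. The results

Assume P $\ne$ NP. For admissible $f$, and in each of the three norms,

$$\boxed{\ \chi_f\text{ has a tight estimate}\iff f\text{ is a rational function.}\ }$$

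Both sides can be sharpened.

1. For any fixed rational expression in $A$ and $A^t$, the spectral condition number is computable to any accuracy in polynomial time. This covers pseudoinverses, orthogonal projections, and least squares with any number of right sides.
2. For $f$ not rational and any $\zeta<1$, even the factor $2^{(\log n)^\zeta}$ is unattainable, unless NP has quasipolynomial time algorithms.
3. The same limits hold for $\operatorname{sep}$. For the exponential and for $\operatorname{sep}$, they hold on matrices whose norms are polynomial in their order.

### 3.3. Conditioning example

The least-squares solution $X=A^\dagger B$, with residual $R=B-AX$, has the Jacobian

$$E\mapsto -A^\dagger EX+(A^tA)^{-1}E^tR.$$

There are two terms, so the transposed operator maps rank 1 matrices to matrices of rank at most 2.

In contrast, for a nilpotent matrix $A$,

$$J_f(A)E=\sum_{i,j\ge0}c_{i+j+1}A^iEA^j. \tag{3.1}$$

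This operator is the transpose of $J_f(A^t)$. If $A$ is a Jordan block and $E=e_ne_1^t$, then (3.1) is the Hankel matrix $[c_{i+j+1}]$ with its rows reversed. By Kronecker's theorem, the rank of this matrix stays bounded as $n$ grows exactly when $f$ is rational. Section 4 shows that a large rank leaves enough freedom in (3.1) to reproduce any operator.

## 4. Derivation of the results

### 4.1. Choice of norms

Since $f(A^t)=f(A)^t$, the $\infty$-norm condition number at $A$ is the 1-norm condition number at $A^t$. Likewise $\operatorname{sep}_\infty(A,A')=\operatorname{sep}_1(A'^t,A^t)$. It therefore suffices to consider the 1- and 2-norms.

In both norms, a submatrix has no larger norm than the whole matrix, and a block diagonal matrix has the norm of its largest block. An operator on rectangular matrices can be padded with zero coefficients so that it acts on square matrices, without changing its norm.

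### 4.2. Jacobians with few terms

Consider an expression formed from $A$, $A^t$ and other data by sums, products and inverses. By the rules of differentiation, its Jacobian with respect to $A$ has one term for each occurrence of $A$:

$$\Phi(E)=\sum_{i=1}^{q}L_iER_i+\sum_{i=q+1}^{r}L_iE^tR_i. \tag{4.1}$$

For a fixed expression, $r$ is constant and the $L_i,R_i$ are computable in polynomial time. For a rational function of $A$ there are no transposed terms.

*The 2-norm.* Given unit vectors $u,v$, put $(x_i,y_i)=(L_i^tu,R_iv)$ for $i\le q$ and $(x_i,y_i)=(R_iv,L_i^tu)$ for $i>q$. Let $X$ and $Y$ have these columns. Then $u^t\Phi(E)v=\operatorname{tr}(E^tXY^t)$. The dual of the spectral norm is the nuclear norm $\|\cdot\|_*$, so

$$\|\Phi\|=\max_{u,v}\|XY^t\|_*. \tag{4.2}$$

This is Grcar's transpose formula with rank $r$ in place of rank 2. See also Timoney (2007).

Let $X_0,Y_0$ be $r\times r$ matrices with $X_0^tX_0=X^tX$ and $Y_0^tY_0=Y^tY$. Then $X_0Y_0^t$ has the same nonzero singular values as $XY^t$. Hence $\operatorname{tr}(X_0Y_0^t)\le\|XY^t\|_*$, and equality holds after $X_0$ is multiplied on the left by a suitable orthogonal matrix. Consequently $\|\Phi\|\ge\tau$ if and only if

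$$u^tu=v^tv=1,\qquad X_0^tX_0=X^tX,\qquad Y_0^tY_0=Y^tY,\qquad \operatorname{tr}(X_0Y_0^t)=\tau+w^2 \tag{4.3}$$

has a real solution $u,v,X_0,Y_0,w$.

These are $r^2+r+3$ quadratic equations. Solvability of a fixed number of quadratic equations with rational coefficients, in any number of real unknowns, is decidable in polynomial time (Grigoriev and Pasechnik, 2005, thm. 1.2 and cor. 1.6, extending Barvinok, 1993). Bisection on $\tau$, started from the bounds that follow (2.1), gives $\|\Phi\|$ to any relative accuracy.

*The 1-norm, with $q=r$.* Perform the following elimination for $i=1,\dots,r$, discarding term $i$ if $L_i=0$.

- Rescale the pair $L_i,R_i$ so that $\|L_i\|=1$.
- Choose a sign vector $y$ and a coordinate vector $e$ such that the functional $\varphi_i(L)=y^tLe$ has $\varphi_i(L_i)=1$.
- For each $j>i$, add $\varphi_i(L_j)R_j$ to $R_i$ and then subtract $\varphi_i(L_j)L_i$ from $L_j$.

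The operator is unchanged. At the end, $\varphi_i(L_j)=0$ for $j>i$ and $|\varphi_i(L_j)|\le1$ for $j<i$.

Take the $y,e$ of step $i$. If $\|z\|_\infty\le1$, then $\|ez^t\|\le1$ and $y^t\Phi(ez^t)=z^t\sum_j\varphi_i(L_j)R_j$. Maximizing over $z$ gives

$$\Big\|R_i+\sum_{j<i}\varphi_i(L_j)R_j\Big\|\le\|\Phi\|.$$

By induction $\|R_i\|\le2^{i-1}\|\Phi\|$. Thus $\|\Phi\|\le\sum_i\|R_i\|\le(2^r-1)\|\Phi\|$.

### 4.3. Symmetric form of an arbitrary operator

In sections 4.3–4.7, $\Phi$ is any operator on $d\times d$ matrices with rational coefficients and $\|\Phi\|\le1$, and $0<\varepsilon<1$ is rational. Using one term for each coefficient, write

$$\Phi(X)=\sum_{i=1}^pL_iXR_i,\qquad p=d^4,\qquad \|L_i\|,\|R_i\|\le1. \tag{4.4}$$

The Jacobian (3.1) has the same matrix on both sides of $E$. The first task is to give $\Phi$ that symmetry.

Let $k$ be the least fourth power with $k\ge(12p/\varepsilon)^2$. Put $N=pk$ and $D=(k+1)d$. Partition $D\times D$ matrices $X$ into $d\times d$ blocks $X_{jl}$, $0\le j,l\le k$, and define

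$$\hat\Phi(X)=e_0e_0^t\otimes\Phi\Big(\frac1k\sum_{j=1}^kX_{jj}\Big).$$

Then $\|\hat\Phi\|\le\|\Phi\|$, and matrices with equal diagonal blocks show that $\|\hat\Phi\|=\|\Phi\|$.

Let $\alpha$ run over the $N$ pairs $(i,j)$ with $1\le i\le p$ and $1\le j\le k$. Suppose rational weights $\delta_\alpha$ are prescribed, of either sign, with $1\le|\delta_\alpha|\le4$. Take $\mu=1$ for the 2-norm and $\mu=k^{1/4}$ for the 1-norm, and set

$$F_\alpha=\mu\,e_0e_j^t\otimes L_i+\frac1{\mu\delta_\alpha}\,e_je_0^t\otimes R_i,\qquad \Psi(X)=\sum_\alpha\delta_\alpha F_\alpha XF_\alpha. \tag{4.5}$$

Multiplying out gives

$$\begin{aligned}\delta_\alpha F_\alpha XF_\alpha={}&e_0e_0^t\otimes L_iX_{jj}R_i+e_je_j^t\otimes R_iX_{00}L_i\\&+\mu^2\delta_\alpha\,e_0e_j^t\otimes L_iX_{j0}L_i+\frac1{\mu^2\delta_\alpha}\,e_je_0^t\otimes R_iX_{0j}R_i.\end{aligned}$$

Sum over $\alpha$, with $\|X\|\le1$.

- The first terms sum to $k\hat\Phi(X)$.
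- The second terms form a block diagonal matrix of norm at most $p$.
- The third terms form a row of $k$ blocks, each of norm at most $4p\mu^2$.
- The fourth terms form a column of $k$ blocks, each of norm at most $p/\mu^2$.

In the 2-norm, a row or column of $k$ blocks has at most $\sqrt k$ times the norm of its largest block. In the 1-norm, the factor is $1$ for a row and $k$ for a column. In both cases the last three contributions total at most $6p\sqrt k$. Therefore

$$\|k^{-1}\Psi-\hat\Phi\|\le\frac{6p}{\sqrt k}\le\frac\varepsilon2. \tag{4.6}$$

### 4.4. Bordering

The next task is to make one block of a Jacobian dominate all the others. Let $\Omega$ be square, let $C$ and $B$ be matrices for which $C\Omega B$ is square, and let $K\ge1$. Define

$$U=\begin{bmatrix}KC\\I\\0\end{bmatrix},\qquad V=\begin{bmatrix}0&I&KB\end{bmatrix},\qquad A=U\Omega V. \tag{4.7}$$

Since $VU=I$, the powers are $A^j=U\Omega^jV$ for $j\ge1$. Write $\langle Z\rangle$ for the $3\times3$ block matrix whose only nonzero block is $Z$, in position $(1,3)$. For any $Y$ of the order of $\Omega$,

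$$UYV=\begin{bmatrix}0&KCY&K^2CYB\\0&Y&KYB\\0&0&0\end{bmatrix}=K^2\langle CYB\rangle+(\text{terms of degree}\le1\text{ in }K). \tag{4.8}$$

If $E_{31}$ denotes the $(3,1)$ block of $E$, then

$$\langle Z\rangle E\langle Z'\rangle=\langle ZE_{31}Z'\rangle. \tag{4.9}$$

For any operator $\Theta$, the operator $\tilde\Theta(E)=\langle\Theta(E_{31})\rangle$ has the same norm as $\Theta$.

Each Jacobian below will be a polynomial $\sum_{i=0}^4K^iT_i$, where the operators $T_i$ do not depend on $K$. It then satisfies

$$\Big\|K^{-4}\sum_{i=0}^4K^iT_i-T_4\Big\|\le\frac1K\sum_{i=0}^3\|T_i\|. \tag{4.10}$$

### 4.5. Functions that are not rational

Let $f$ be admissible and not rational, and let $H_s=[c_{i+j+1}]_{i,j=1}^s$. Lemma 6.4 provides $s=O(N)$ with $\operatorname{rank}H_s\ge N$.

Symmetric elimination with pivots of order 1 and 2 reduces $H_s$ to block diagonal form by a rational congruence. It takes polynomial time, because the entries that arise are ratios of minors. Diagonalize the blocks of order 2 by congruence and rescale by powers of 2. This yields rational vectors $w_1,\dots,w_N$ with

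$$w_\alpha^tH_sw_\beta=0\quad(\alpha\ne\beta),\qquad \delta_\alpha:=w_\alpha^tH_sw_\alpha,\qquad 1\le|\delta_\alpha|\le4.$$

Use these weights in (4.5), and put $G_i=\sum_\alpha(w_\alpha)_iF_\alpha$. Then

$$\sum_{i,j=1}^sc_{i+j+1}G_iXG_j=\sum_{\alpha,\beta}(w_\alpha^tH_sw_\beta)F_\alpha XF_\beta=\Psi(X).$$

Now use the shift realization familiar from linear systems theory. Let $\Omega$ have $s+1$ block rows of order $D$, with identity blocks on the superdiagonal and zeros elsewhere. Let $C=[\,I\ 0\ \cdots\ 0\,]$, and let $B$ be the block column with entries $0,G_1,\dots,G_s$. Then $C\Omega^iB=G_i$ for $1\le i\le s$.

The matrix $A$ of (4.7) is strictly upper triangular, and $A^{s+1}=0$. By (3.1), (4.8) and (4.9), $J_f(A)$ is a polynomial in $K$ with $T_4=\tilde\Psi$. The terms with $i=0$ or $j=0$ in (3.1) have degree at most 2.

All coefficients of $T_0,\dots,T_3$ are computable in polynomial time. So is an integer $K$ that makes the right side of (4.10) at most $\varepsilon/2$. Together with (4.6), this gives

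$$\Big\|\frac{J_f(A)E}{kK^4}-\big\langle\hat\Phi(E_{31})\big\rangle\Big\|\le\varepsilon\|E\|\quad\text{for all }E. \tag{4.11}$$

In particular, $\chi_f(A)/(kK^4)$ is within $\varepsilon$ of $\|\Phi\|$.

### 4.6. The exponential of a moderate matrix

The integer $K$ in section 4.5 has polynomially many digits, but its value may be very large. For the exponential this can be avoided. Call a quantity *moderate* if it is bounded by a polynomial in $d$ and $1/\varepsilon$.

Take all $\delta_\alpha=1$ in (4.5), and number the indices $\alpha=1,\dots,N$. Let $\Omega$ be block diagonal, $C$ a block row and $B$ a block column, with respective blocks

$$\omega_\alpha\begin{bmatrix}0&I\\-I&0\end{bmatrix},\qquad\begin{bmatrix}I&0\end{bmatrix},\qquad\begin{bmatrix}0\\F_\alpha\end{bmatrix}.$$

Here $\omega_\alpha$ is a rational number within $\eta$ of $2\pi\alpha$. For the matrix $A$ of (4.7),

$$e^{\tau A}=I+U(e^{\tau\Omega}-I)V,\qquad C(e^{\tau\Omega}-I)B=\sum_\alpha\sin(\omega_\alpha\tau)F_\alpha.$$

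The Jacobian $E\mapsto\int_0^1e^{\tau A}Ee^{(1-\tau)A}\,d\tau$ is therefore a polynomial in $K$ with

$$T_4(E)=\Big\langle\sum_{\alpha,\beta}g_{\alpha\beta}F_\alpha E_{31}F_\beta\Big\rangle,\qquad g_{\alpha\beta}=\int_0^1\sin(\omega_\alpha\tau)\sin(\omega_\beta(1-\tau))\,d\tau.$$

With the exact frequencies $2\pi\alpha$, the matrix $[g_{\alpha\beta}]$ would be $-\frac12I$. Rounding the frequencies changes each entry by at most $2\eta$. Hence

$$\|T_4+\tfrac12\tilde\Psi\|\le2\eta N^2\max_\alpha\|F_\alpha\|^2,$$

and a moderate $1/\eta$ makes this at most $\varepsilon/8$.

Since $e^{\tau\Omega}$ is orthogonal, $T_0,\dots,T_3$ have moderate norms. A moderate $K$ thus makes (4.10) at most $\varepsilon/8$. By (4.6), $2\chi_{\exp}(A)/(kK^4)$ is within $\varepsilon$ of $\|\Phi\|$. Both $\|A\|$ and $\sup_{\tau\in\mathbb R}\|e^{\tau A}\|$ are moderate.

### 4.7. The Sylvester equation

Two matrices are available here, so the symmetric form is not needed. Replace each pair $(L_i,R_i)$ in (4.4) by the two pairs $(L_i,R_i/2)$ and $(-L_i,-R_i/2)$. Then

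$$\Phi(X)=\sum_{\alpha=1}^{2p}L_\alpha XR_\alpha,\qquad\sum_\alpha L_\alpha=\sum_\alpha R_\alpha=0.$$

For an integer $M\ge2$, let $\Omega=\operatorname{diag}(MI,2MI,\dots,2pMI)$ with blocks of order $d$. Let $P_\alpha$ be the projection onto block $\alpha$. Take $C=[\,I\ \cdots\ I\,]$. Form $V$ from the block column of the $L_\alpha$, and $V'$ from the block column of the $R_\alpha$. Put

$$A=U\Omega V,\qquad A'=U\Omega V'-I.$$

The matrices $\Pi_0=I-UV$ and $\Pi_\alpha=UP_\alpha V$ are complementary projections, and $A\Pi_\alpha=M\alpha\Pi_\alpha$ for $0\le\alpha\le2p$. The analogous projections for $A'$ satisfy $\Pi'_\beta A'=(M\beta-1)\Pi'_\beta$. The spectra are disjoint, and the solution of $AX-XA'=E$ is

$$X=\sum_{\alpha,\beta=0}^{2p}\frac{\Pi_\alpha E\,\Pi'_\beta}{M(\alpha-\beta)+1}.$$

For $\alpha\ge1$, (4.8) shows that the coefficients of $K^2$ in $\Pi_\alpha$ and $\Pi'_\alpha$ are $\langle L_\alpha\rangle$ and $\langle R_\alpha\rangle$. In $\Pi_0$ and $\Pi'_0$ these coefficients vanish, because the $L_\alpha$ and the $R_\alpha$ sum to zero. The terms with $\alpha=\beta$ therefore contribute $\tilde\Phi$ to $T_4$, and

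$$\|T_4-\tilde\Phi\|\le\frac{4p^2}{M-1}.$$

The other $T_i$ have moderate norms. Moderate $M$ and $K$ thus place $K^{-4}/\operatorname{sep}(A,A')$ within $\varepsilon$ of $\|\Phi\|$.

### 4.8. Summary of results

**Theorem 4.1 (Rational problems).** *Fix a rational expression in $A$, $A^t$ and other data matrices. Its spectral condition number with respect to $A$ is computable to relative error $\varepsilon$ in time polynomial in the length of the data and in $\log(1/\varepsilon)$. If $A^t$ does not occur, the 1- and $\infty$-norm condition numbers have tight estimates.*

*Proof.* This is section 4.2. ∎

**Theorem 4.2 (Universality).** *Let $f$ be admissible and not rational, and use the 1-norm or the 2-norm. Let $\Phi$ be an operator on $d\times d$ matrices with rational coefficients and $\|\Phi\|\le1$, and let $0<\varepsilon<1$. In time polynomial in the length of the data and in $1/\varepsilon$, one can compute a nilpotent rational matrix $A$, of order at least $d$, and a rational $S\ge1$ with*

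$$\big|\chi_f(A)/S-\|\Phi\|\big|\le\varepsilon.$$

*For the exponential, one may instead choose $A$ with $\|A\|$ and $\sup_\tau\|e^{\tau A}\|$ moderate. The conclusion also holds for $1/\operatorname{sep}(A,A')$ in place of $\chi_f(A)$, with diagonalizable $A,A'$ that have moderate norms and integer eigenvalues.*

*Proof.* The three constructions are in sections 4.5, 4.6 and 4.7. ∎

**Theorem 4.3 (Dichotomy).** *Let $f$ be admissible, and use the 1-, 2- or $\infty$-norm.*

*(a) If $f$ is rational, then $\chi_f$ has a tight estimate.*

*(b) If $f$ is not rational, then estimating $\chi_f(A)$ within any constant factor is NP-hard, even for nilpotent $A$. For any $\zeta<1$, no polynomial time algorithm estimates it within $2^{(\log n)^\zeta}$ on matrices of order $n$, unless every problem in NP is solvable in quasipolynomial time.*

*(c) Both limits in (b) hold for $\chi_{\exp}(A)$ and for $1/\operatorname{sep}(A,A')$ on matrices whose norms are bounded by a polynomial in $n$.*

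*Proof.* A rational function with rational Taylor coefficients is a quotient of polynomials with rational coefficients. So (a) follows from theorem 4.1.

For (b) and (c), start from a formula with $\nu$ variables in the NP-hard problem of section 6.1. For even $\ell$, lemma 6.3 produces an operator $\Phi$ with $7^\ell\le d\le\nu^{O(\ell)}$. Its norm is $1$ if the formula is satisfiable and at most $\theta^\ell$ otherwise, where $\frac12\le\theta<1$ is a constant.

Apply theorem 4.2 with $\varepsilon=1/d\le\theta^\ell$. The condition number is at least $S/2$ in the first case and at most $2\theta^\ell S$ in the second. An estimate within any factor less than $\theta^{-\ell}/4$ distinguishes the cases. The order $n$ and the time for the construction are $\nu^{O(\ell)}$. Moderate quantities are polynomial in $n$, because $n\ge d$.

For a constant factor, take $\ell$ constant. For the factor $2^{(\log n)^\zeta}$, choose $a$ with $(a+1)\zeta<a$ and take $\ell\approx(\log\nu)^a$. Then $(\log n)^\zeta=o(\ell)$, and the reduction takes quasipolynomial time. ∎

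## 5. Discussion

### 5.1. Vector results and the factor $\sqrt2$

A least-squares solution is a vector, and vector results behave differently from matrix results. In this subsection data and perturbations are complex.

Two published facts concern operators from matrices with the spectral norm to vectors with the Euclidean norm. Semidefinite programming estimates their norms within any factor above $\sqrt2$ (Haagerup, 1985; Naor, Regev and Vidick, 2014). Any factor below $\sqrt2$ is NP-hard (Briët, Regev and Saket, 2017, thm. 1.2, stated there for the transposed operator). Universality transfers this threshold to each individual function.

**Theorem 5.1 (Action on a vector).** *The spectral condition number of $f(A)b$ with respect to $A$ can be estimated from its Jacobian, in polynomial time, within any factor $\gamma>\sqrt2$. If $f$ is admissible and not rational, then estimating it within any $\gamma<\sqrt2$ is NP-hard, even for nilpotent $A$.*

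*Proof.* The first assertion is the first fact above. For the second, regard a vector-valued operator as an operator $\Phi$ on square matrices whose values vanish outside the first column. After scaling and rounding, its coefficients have rational real and imaginary parts, and $d^{-O(1)}\le\|\Phi\|\le1$.

Sections 4.3–4.5 apply without change to complex $L_i$, $R_i$ and $E$. The matrix $\langle\hat\Phi(E_{31})\rangle$ in (4.11) vanishes outside one fixed column. Let $b$ be the coordinate vector that selects this column. By (4.11), the norm of $E\mapsto(J_f(A)E)b$, divided by $kK^4$, is within $\varepsilon$ of $\|\Phi\|$. Taking $\varepsilon=d^{-O(1)}$ small enough preserves any constant gap. ∎

### 5.2. Exact formulas and the Frobenius norm

Grcar (2010a, sec. 5.2) observed that the known exact formulas for least squares all use the Frobenius norm. For functions that are not rational, no other Schatten norm admits even a tight estimate.

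**Corollary 5.2.** *Let $f$ be admissible and not rational, and fix $1\le q\le\infty$ with $q\ne2$. Estimating the condition number in the Schatten $q$-norm within any constant factor is NP-hard.*

*Proof.* The transpose of $J_f(A)$ is $J_f(A^t)$, so duality reduces $q<2$ to $q>2$. The case $q=\infty$ is theorem 4.3.

For $2<q<\infty$, the norm of a matrix $W$ acting on $\ell_q$ is NP-hard to estimate within any constant (Bhaskara and Vijayaraghavan, 2011). It equals the norm, induced by the Schatten $q$-norm, of the operator $\Phi$ that sends $X$ to the diagonal matrix with diagonal $W\operatorname{diag}(X)$. Scale so that $d^{-O(1)}\le\|\Phi\|\le1$.

Use section 4.3 with $\mu=1$. The bound $6p\sqrt k$ remains valid, because for $q\ge2$ the squared norm of a block row, column or diagonal is at most the sum of the squared norms of its blocks. By pinching and Hölder's inequality, $k\hat\Phi$ has norm $k^{1-1/q}\|\Phi\|$, with equality for equal diagonal blocks. Since $1-1/q>1/2$, a polynomially large $k$ makes the relative error as small as desired. Sections 4.4 and 4.5 then apply as before. ∎

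### 5.3. Invariant subspaces and Lyapunov equations

Perturb $\operatorname{diag}(A,A')$ by a matrix whose $(1,2)$ block is $E$. The invariant subspace belonging to $A'$ becomes the column space of $\left[\begin{smallmatrix}X\\I\end{smallmatrix}\right]$, where $AX-XA'=-E$ to first order. Its spectral condition number is $1/\operatorname{sep}_2(A,A')$, so theorem 4.3(c) applies to it.

Next let $T=\operatorname{diag}(A+\tau I,\,-(A'+\tau I)^t)$ with $\tau\ge\max(\|A\|_2,\|A'\|_2)+1/\varepsilon$. The Lyapunov operator $Y\mapsto TY+YT^t$ acts separately on the four blocks of $Y$. On the off-diagonal blocks it is the Sylvester operator, up to transposition. On the diagonal blocks its inverse has norm at most $\varepsilon$. The norm of its inverse is therefore within $\varepsilon$ of $1/\operatorname{sep}_2(A,A')$, and is equally hard to estimate. For *stable* $T$, by contrast, that norm is found by solving one Lyapunov equation (Hewer and Kenney, 1988).

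### 5.4. Limits of the results

The theorems concern the worst case, and the hard matrices are far from normal. Tight estimates remain possible on special classes of matrices.

Three matters are not settled here. The first is the gap between the excluded factor $2^{(\log n)^\zeta}$ and the powers of $n$ in section 1.2. The second is the exact threshold in theorem 5.1 for real perturbations. The third concerns functions on disconnected domains, such as the sign function, which are not determined by one Taylor series.

## 6. Norms of operators and ranks of Hankel matrices

### 6.1. Introduction

This section proves the two facts that section 4 assumed. Lemma 6.3 supplies operators whose norms are hard to estimate. Lemma 6.4 supplies Hankel matrices of large rank.

The only input from complexity theory is the following form of the PCP theorem (Feige, 1998, prop. 2.1.2). Consider Boolean formulas in conjunctive normal form in which each clause contains three distinct variables and each variable occurs in five clauses. There is a constant $0<c<1$ for which it is NP-hard to distinguish *satisfiable* formulas from *far* ones, meaning those in which every assignment violates at least a fraction $c$ of the clauses.

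### 6.2. Constraint systems

A *constraint system* $G$ consists of finite sets $\mathcal A,\mathcal B,\Sigma,\mathcal T$, a probability distribution $\rho$ on $\mathcal A\times\mathcal B$ with uniform marginals, and maps $\pi_{ab}:\Sigma\to\mathcal T$. For functions $h$ on $\mathcal A\times\Sigma$ and $g$ on $\mathcal B\times\mathcal T$, define

$$(Gh)(b,\tau)=\mathbb E_{a\mid b}\sum_{\sigma:\,\pi_{ab}(\sigma)=\tau}h(a,\sigma),$$

$$\|h\|_{(1)}^2=\mathbb E_a\Big(\sum_\sigma|h(a,\sigma)|\Big)^2,\qquad\|g\|_{(2)}^2=\mathbb E_b\sum_\tau g(b,\tau)^2,\qquad\lambda(G)=\max_{h\ne0}\frac{\|Gh\|_{(2)}}{\|h\|_{(1)}}.$$

Jensen's inequality gives $\lambda(G)\le1$. Since $|Gh|\le G|h|$, the maximum is attained at some $h\ge0$.

The product $G\otimes G'$ has the product sets, distribution and maps. The quantity $\lambda$ and the next two lemmas are adapted from the analysis of parallel repetition by Dinur and Steurer (2014).

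**Lemma 6.1 (Products).** $\lambda(G\otimes G')\le\lambda(G)\lambda(G')$.

*Proof.* Let $h(a,\sigma,a',\sigma')\ge0$. Put $h'=(I\otimes G')h\ge0$ and $h_a=\sum_\sigma h(a,\sigma,\cdot,\cdot)$. Apply the definition of $\lambda(G)$ for each $(b',\tau')$, and then that of $\lambda(G')$ for each $a$:

$$\begin{aligned}\|(G\otimes G')h\|_{(2)}^2&\le\lambda(G)^2\,\mathbb E_{b'}\sum_{\tau'}\mathbb E_a\Big(\sum_\sigma h'(a,\sigma,b',\tau')\Big)^2\\&=\lambda(G)^2\,\mathbb E_a\|G'h_a\|_{(2)}^2\le\lambda(G)^2\lambda(G')^2\|h\|_{(1)}^2.\qquad∎\end{aligned}$$

A formula with $\nu$ variables determines the following system $G$.

- $\mathcal A$ is the set of clauses, and $\Sigma$ numbers the seven satisfying assignments of each clause.
- $\mathcal B$ consists of the $\nu$ variables and $\nu$ dummy elements, and $\mathcal T=\{0,1\}$.
- To sample $\rho$, choose a clause uniformly. Then, with equal probabilities, choose either one of its three variables uniformly or a dummy uniformly.
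- If $b$ is a variable of $a$, then $\pi_{ab}(\sigma)$ is the value that $\sigma$ gives to $b$. Otherwise $\pi_{ab}=0$.

The marginals are uniform because all variables occur equally often.

**Lemma 6.2 (Gap).** *There is a constant $\lambda_0<1$ such that $\lambda(G)\le\lambda_0$ for every far formula.*

*Proof.* Let $h\ge0$, put $w(a)=\sum_\sigma h(a,\sigma)$, and normalize so that $\mathbb Ew^2=1$. For fixed $w$, convexity allows the assumption that $h(a,\cdot)=w(a)e_{\sigma(a)}$ for some labels $\sigma(a)$. Let $\bar w=\mathbb Ew$, and let $G_0$ be the system without the dummies. Then

$$\|Gh\|_{(2)}^2=\tfrac12\bar w^2+\tfrac12\|G_0h\|_{(2)}^2.$$

Put $h_0(a,\cdot)=e_{\sigma(a)}$. The probability vector $(G_0h_0)(b,\cdot)$ records the values given to $b$ by the clauses that contain it. Assign to each variable its majority value. Every clause violated by this assignment disagrees with it in at least one of three variables. Hence

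$$\|G_0h_0\|_{(2)}^2\le\mathbb E_b\max_\tau(G_0h_0)(b,\tau)\le1-c/3=(1-2\eta)^2,$$

where the last equality defines a constant $0<\eta<\frac12$.

Let $\xi=\|h-\bar wh_0\|_{(1)}=(1-\bar w^2)^{1/2}$. If $\xi\ge\eta$, then $\bar w^2\le1-\eta^2$. If $\xi<\eta$, then $\|G_0h\|_{(2)}\le1-2\eta+\xi\le1-\eta$. In either case $\|Gh\|_{(2)}^2\le1-\eta^2/2$. ∎

### 6.3. Operators with hard norms

**Lemma 6.3 (Hard operators).** *There is a constant $\frac12\le\theta<1$ with the following property, for each of the 1- and 2-norms. From a formula with $\nu$ variables and an even $\ell\ge2$, one can compute in time $\nu^{O(\ell)}$ an operator $\Phi$ on $d\times d$ matrices, with rational coefficients and $7^\ell\le d\le\nu^{O(\ell)}$. If the formula is satisfiable then $\|\Phi\|=1$, and if it is far then $\|\Phi\|\le\theta^\ell$.*

*Proof.* Let $G$ now denote the $\ell$-fold product of the system of the formula, so that $\mathcal T=\{0,1\}^\ell$. For a far formula, lemmas 6.1 and 6.2 give $\lambda(G)\le\lambda_0^\ell$. For a satisfiable formula there are labels $\sigma(a)$ and $\tau(b)$ with $\pi_{ab}(\sigma(a))=\tau(b)$ whenever $\rho(a,b)>0$.

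It suffices to construct $\Phi$ such that $\|\Phi\|\le\lambda(G)^{1/2}$ always, and $\|\Phi\|\ge1$ when such labels exist. Then take $\theta=\max(\lambda_0^{1/2},\frac12)$ and pad to square matrices.

*The 1-norm.* Let $X$ have rows indexed by $\Sigma$ and columns indexed by $\mathcal A$. Put $h(a,\sigma)=X_{\sigma a}$, so that $\|h\|_{(1)}\le\|X\|_1$. Let $\Phi(X)$ be the single column, indexed by $(b,\omega)\in\mathcal B\times\mathcal T$, with entries

$$\frac1{|\mathcal B||\mathcal T|}\sum_\tau(-1)^{\omega\cdot\tau}(Gh)(b,\tau).$$

By the Cauchy–Schwarz inequality and Parseval's identity,

$$\|\Phi(X)\|_1=\mathbb E_{b,\omega}\Big|\sum_\tau(-1)^{\omega\cdot\tau}(Gh)(b,\tau)\Big|\le\|Gh\|_{(2)}\le\lambda(G)\|X\|_1.$$

In the satisfiable case take $h(a,\cdot)=e_{\sigma(a)}$. Then $(Gh)(b,\cdot)=e_{\tau(b)}$, and $\|\Phi(X)\|_1=\|X\|_1=1$.

*The 2-norm.* Let $X$ have rows indexed by triples $(a,b,\sigma)$ and columns indexed by pairs $(a,b)$. Write $x_{ab\sigma}$ for its entry in row $(a,b,\sigma)$ and column $(a,b)$. Let $\Phi(X)$ have rows indexed by $\mathcal A\times\Sigma$ and columns indexed by $\mathcal B\times\mathcal T$. Its entry in row $(a,\sigma)$ and column $(b,\pi_{ab}(\sigma))$ is

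$$\sqrt{|\mathcal A||\mathcal B|}\;\rho(a,b)\,x_{ab\sigma},$$

and its other entries are zero. The square root is an integer because $\ell$ is even.

Write unit vectors as $u/\sqrt{|\mathcal A|}$ and $v/\sqrt{|\mathcal B|}$. The numbers $\alpha_a=\|u(a,\cdot)\|_2$ and $\beta_b=\|v(b,\cdot)\|_2$ then satisfy $\mathbb E\alpha_a^2=\mathbb E\beta_b^2=1$. At these unit vectors, the bilinear form of $\Phi(X)$ has the value

$$\Lambda=\mathbb E_{a,b}\sum_\sigma x_{ab\sigma}\,u(a,\sigma)\,v(b,\pi_{ab}(\sigma)).$$

Put $h(a,\sigma)=u(a,\sigma)^2/\alpha_a$ and $g(b,\tau)=v(b,\tau)^2/\beta_b$, with $0/0=0$. Then $\|h\|_{(1)}=1$ and $\|g\|_{(2)}\le1$. If $\|X\|_2\le1$, then $\sum_\sigma x_{ab\sigma}^2\le1$ for every pair $(a,b)$. Repeated use of the Cauchy–Schwarz inequality gives

$$\begin{aligned}\Lambda&\le\mathbb E_{a,b}\Big(\alpha_a\beta_b\sum_\sigma h(a,\sigma)\,g(b,\pi_{ab}(\sigma))\Big)^{1/2}\\&\le\big(\mathbb E_{a,b}\,\alpha_a\beta_b\big)^{1/2}\Big(\mathbb E_b\sum_\tau g(b,\tau)(Gh)(b,\tau)\Big)^{1/2}\le\lambda(G)^{1/2}.\end{aligned}$$

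In the satisfiable case, let column $(a,b)$ of $X$ be the coordinate vector for $(a,b,\sigma(a))$. These columns are orthonormal, so $\|X\|_2=1$. The choices $u(a,\cdot)=e_{\sigma(a)}$ and $v(b,\cdot)=e_{\tau(b)}$ give $\Lambda=1$. ∎

### 6.4. Hankel matrices

Kronecker's theorem shows that the rank of $H_s$ is unbounded when $f$ is not rational, but a polynomial time reduction needs a rate of growth. The rate comes from the argument of Kolchin (1959) that solutions of algebraic differential equations cannot be approximated too well by rational functions.

**Lemma 6.4 (Growth of the rank).** *If $f$ is admissible and not rational, then there is a constant $C_f$ such that $\operatorname{rank}H_s\ge N$ whenever $s\ge C_fN$.*

*Proof.* Suppose that $s\ge N\ge1$ and $\operatorname{rank}H_s<N$. It must be shown that $s=O(N)$.

The first $N$ columns are dependent, so $\sum_{j=1}^Nq_jc_{i+j+1}=0$ for $1\le i\le s$, with the $q_j$ not all zero. Put $Q(z)=\sum_jq_jz^{N-j}$. The coefficients of $z^{N+2},\dots,z^{N+s+1}$ in $Qf$ vanish. Thus $Qf=P+O(z^{N+s+2})$ for a polynomial $P$ of degree at most $N+1$. It follows that $g=P/Q-f$ vanishes at $0$ to some order $\kappa>s$. The order is finite because $f$ is not rational.

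Choose the differential equation $\mathcal P(z,y_0,\dots,y_m)$ for $f$ to have the least possible total degree in the $y_i$. Let $a_i(z)$ be $\partial\mathcal P/\partial y_i$ evaluated at $(z,f,\dots,f^{(m)})$. By minimality, the $a_i$ are not all zero. Put $e=\min_i(\operatorname{ord}a_i-i)\ge-m$.

Write $\mathcal P[P/Q]$ for the result of substituting $P/Q$ into the equation. Taylor's formula gives

$$\mathcal P[P/Q]=\sum_ia_i\,g^{(i)}+O(z^{2(\kappa-m)})\qquad(\kappa\ge m).$$

The sum has no terms of degree below $\kappa+e$. Its coefficient of $z^{\kappa+e}$ is the lowest coefficient of $g$ multiplied by

$$\sum_{i:\ \operatorname{ord}a_i-i=e}\bar a_i\,\kappa(\kappa-1)\cdots(\kappa-i+1),$$

where $\bar a_i$ is the lowest nonzero coefficient of $a_i$. The summands have distinct degrees in $\kappa$, so this is a nonzero polynomial that depends only on $f$. Hence there is a constant $\kappa_0$ such that $\mathcal P[P/Q]$ has order exactly $\kappa+e$ whenever $\kappa>\kappa_0$.

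In that case $Q^{(m+1)\deg\mathcal P}\,\mathcal P[P/Q]$ is a nonzero polynomial of degree at most $C_1N$, where $C_1$ depends only on $\mathcal P$. Its order of vanishing cannot exceed its degree, so $\kappa+e\le C_1N$. Altogether $s<\kappa\le\max(\kappa_0,\,C_1N+m)$. ∎
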